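# The Limits of Compromising Strategic Intent in Multi-Contest General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz-García, Paarporn and Marden solved the one-contest General Lotto game in which a "Breaker" learns whether the allocation of an "Attacker" exceeds a threshold. We bound what any sensor with finitely many signals can achieve over $n$ contests. The sensor may be an arbitrary, possibly noisy, function of the whole allocation. As in their model, the Attacker knows the sensor and the Breaker's budget applies after each signal.

When the Breaker's budget is at least the Attacker's, we find the exact value of the best one-bit sensor, and a threshold on the most valuable contest attains it. For a weaker Breaker, such a threshold is optimal to first order in the largest contest value. With more bits, thresholds are far from optimal. For equally valued contests and fixed budgets, the best $b$-bit sensor gains $\Theta(2^{b/2}/n)$ when $2^b\le n$, while $b$ single-contest thresholds gain at most $b/n$. In this setting we determine the order of the optimal gain for every number of signals, through a connection with combinatorial discrepancy.

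## I. Introduction

A competitor who spies on a rival seldom obtains the rival's entire plan. An informant or a hidden monitoring device may see a deployment over many sites and be able to send only a short message about it. One then has to decide what the message should say, and how much the best message of a given length can be worth.

General Lotto games are a standard model for such competitions [2]–[4]. Two players spread resources over contests, subject to budgets that hold in expectation. Several works let one player observe part of the other's move. Fuchs and Khargonekar [5] study a Colonel Blotto game with a sensor network. Brethouwer, van Ginkel and Lindelauf [6] study scouts that reveal an allocation with some probability. The closest work is that of Díaz-García, Paarporn and Marden [1]. They solve the game with one contest and one threshold, and they leave optimal thresholds and finer signals for future work.

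Outside this literature, Alon, Emek, Feldman and Tennenholtz [7] allow a player to learn $b$ arbitrary bits about the opponent's realized action. They show that bits fixed in advance can be much less useful than bits chosen after the opponent's mixed strategy is known. Their bounds are extremal over finite games with binary payoffs and do not determine the gain in a Lotto game.

We keep the rules of [1] but allow $n$ contests and an arbitrary sensor with $k$ signals, known to the Attacker. Such a sensor could compare two fronts, test a total, or report a majority vote over contests. Our contributions are as follows.

- Theorem 2 shows that, for one bit, none of this improves on the threshold sensor of [1] when the Breaker has at least the Attacker's budget. This holds for all contest values. For a weaker Breaker and fixed budgets, it holds up to an error quadratic in the largest contest value.
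- Theorem 3 gives the order of the best gain for all $n$ and $k$, when the contests have equal values and the budgets are fixed. For arbitrary values, it gives the order up to a logarithmic factor.
- Theorem 4 provides two comparisons for equal values and fixed budgets. Repeated thresholds fall short of the optimum by a factor exponential in the number of bits, for up to $\log_2 n$ bits. Also, matching one bit from a *secret* sensor takes $\log_2 n-O(1)$ bits from a known one.

The common idea is that an Attacker who knows the sensor looks for a single allocation that does well against all $k$ of the Breaker's responses. Finding it is a vector balancing problem. We use Spencer's theorem [8] and known facts about sign matrices as tools. The new steps are the two-way reduction between sensing and balancing, and a sharp balancing inequality for two signals.

## II. Model

We recall the game without a sensor and then add one.

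### A. The General Lotto Game

There are $n\ge1$ contests with values $v_1\ge\dots\ge v_n>0$ and $\sum_i v_i=1$. The Attacker $A$ and the Breaker $B$ have budgets $X_A,X_B>0$. For $x\in\mathbb R^n_{\ge0}$, write $|x|=\sum_i x_i$. Let $\mathbb F(X)$ be the set of distributions on $\mathbb R^n_{\ge0}$ with $\mathbb E|x|\le X$.

If $A$ allocates $x$ and $B$ allocates $y$, then $B$ receives $\sum_i v_i\mathbf 1\{y_i\ge x_i\}$ and $A$ receives the rest. Throughout, we use
$$h:=\min\{1,X_B/X_A\},\qquad r:=\min\{1,X_A/X_B\}.$$
At least one of these equals $1$, and $hX_A=rX_B$.

**Theorem 1** ([2], [3]). *If the players simultaneously choose strategies in $\mathbb F(X_A)$ and $\mathbb F(X_B)$, the Breaker's equilibrium payoff is*
$$U_0:=1-r+\frac{rh}{2}=h-\frac{rh}{2}.$$

### B. General Lotto Games with a Finite Sensor

A *sensor with $k$ signals* is a family of Borel functions $\sigma(s\mid x)\ge0$, $s=1,\dots,k$, that sum to $1$ for every $x$. Both players know $\sigma$. Play proceeds as follows.

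1. The Attacker chooses $F_A\in\mathbb F(X_A)$, and an allocation $x\sim F_A$ is drawn.
2. The sensor emits $s$ with probability $\sigma(s\mid x)$.
3. The Breaker observes $s$ and draws its allocation from a strategy $F_{B|s}\in\mathbb F(X_B)$.

The Breaker's expected payoff against $x$, and the payoff that it guarantees, are
$$w(x):=\sum_{s}\sigma(s\mid x)\sum_i v_i\,\mathbb P_{y\sim F_{B|s}}[y_i\ge x_i],\qquad \operatorname{val}(w):=\inf_{F_A\in\mathbb F(X_A)}\mathbb E_{x\sim F_A}[w(x)].$$

Let $U_B^*(\sigma)$ be the supremum of $\operatorname{val}(w)$ over the Breaker's strategies. The set $\mathbb F(X_B)^k$ is convex and weakly compact. The payoff is affine in each player's strategy and upper semicontinuous in the Breaker's. By Fan's minimax theorem [9], $U_B^*(\sigma)$ is therefore the value of the game, and so it is the Breaker's payoff in any equilibrium.

We study the largest gain that $k$ signals can provide,
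$$\Delta_k:=\sup_\sigma U_B^*(\sigma)-U_0 .$$
The game of [1] is the case $n=1$ with the sensor that reports whether $x_1\le\tau$.

## III. Results

The first result concerns one bit.

**Theorem 2.** *For all budgets and contest values,*
$$\Delta_2\le r\,v_1\frac{h(2-h)^2}{8}.\tag{1}$$

1. *Suppose $X_B\ge X_A$. Then (1) is an equality, and*
$$\max_\sigma U_B^*(\sigma)=1-\frac{X_A}{2X_B}\Big(1-\frac{v_1}{4}\Big)$$
*over sensors with two signals. The maximum is attained by reporting whether $x_1\le 4v_1X_B/(4-v_1)$.*

2. *Suppose $X_B<X_A$ and $n\ge2$. Then a threshold on $x_1$ attains the right side of (1) up to an additive error of at most*
$$\varepsilon:=\frac{v_1^2(1-h)^2}{2h(1-v_1)}.$$

For more signals, define
$$D(j,k):=\begin{cases}\sqrt k,& k\le j,\\[2pt] \min\big\{j,\sqrt{j\ln(ek/j)}\big\},& k\ge j.\end{cases}$$

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $n\ge1$, all $k\ge2$ and all budgets.*

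1. *Suppose $v_i=1/n$ for all $i$. Then*
$$\frac{rh}{160}\cdot\frac{D(n,k)}{n}\ \le\ \Delta_k\ \le\ Cr\,\frac{D(n,k)}{n}.$$

2. *For arbitrary values, with $m=\min\{n,k\}$,*
$$\frac{rh}{160}\max_{j\le m}v_jD(j,k)\ \le\ \Delta_k\ \le\ Cr\sum_{\substack{j\in\{1,2,4,8,\dots\}\\ j\le m}}v_jD(j,k).$$

The bounds in item 1 differ by a factor $O(1/h)$, which is an absolute constant when $X_B\ge X_A$. Those in item 2 differ by a factor $O(\log(2m)/h)$. Noiseless sensors achieve both lower bounds.

We compare these optimal sensors with two other kinds. A *$b$-threshold sensor* reports the answers to at most $b$ questions of the form "is $x_i\le\tau$?", where $i$ and $\tau$ may depend on earlier answers. With a *secret sensor*, the Breaker privately draws the sensor and its own strategies from a finite lottery, and the Attacker knows only the lottery.

**Theorem 4.** *Suppose $v_i=1/n$ for all $i$, and let $1\le b\le n$ be an integer.*

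1. *Every $b$-threshold sensor satisfies $U_B^*(\sigma)-U_0\le rb/n$.*
2. *The best gain that can be guaranteed with a secret sensor having $2^b$ signals lies between $\frac{rh}{32}\sqrt{b/n}$ and $r\sqrt{b/n}$.*

Section V explains the approach, and the Appendix contains the proofs.

## IV. Numerical Examples

Take $X_A=7$ and $X_B=10$, the instance used in [1]. With one contest, the threshold $\tau=13$ considered there raises the Breaker's payoff from $0.65$ to $0.7349$. By Theorem 2, no binary sensor can exceed $0.7375$, and $\tau=40/3$ attains this value. With ten equal contests, the best possible payoff is $0.65875$, even if the sensor has access to all ten allocations.

For a weaker Breaker, take $X_A=10$, $X_B=5$ and $100$ equal contests. Theorem 2 gives $0.00138\le\Delta_2\le0.00141$. The coefficient of $v_1$ in (1) is largest at $X_B=\frac23X_A$, where it equals $4/27$. Thus, when all contests are small, one bit helps a moderately weak Breaker the most.

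Table I lists the gain from $b$ bits.

**Table I.** Gain for $n$ equal contests and fixed budgets.

| Sensor | Range | Gain |
|---|---|---|
| $b$ thresholds | $1\le b\le n$ | at most $b/n$ |
| Best known sensor | $1\le b\le\log_2 n$ | $\Theta(2^{b/2}/n)$ |
| Best known sensor | $\log_2 n\le b\le n$ | $\Theta\big(\sqrt{(1+b-\log_2 n)/n}\big)$ |
| Best secret sensor | $1\le b\le n$ | $\Theta\big(\sqrt{b/n}\big)$ |

Here "known" means known to the Attacker. The gain from such a sensor grows exponentially over the first $\log_2 n$ bits and like a square root afterwards. The sensors that achieve the exponential growth inspect $2^{b-1}$ contests, so $b$ measures the length of the message and not the effort of observation.

## V. Analysis

The proofs have three steps.

- We put a price on the Attacker's resources, which turns the game into a balancing problem (Lemma 1).
- We bound the imbalance, sharply for two signals (Lemma 2) and up to constants in general (Lemma 3).
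- We build sensors from sets of sign vectors that cannot be balanced (Lemmas 4 and 5).

### A. Reduction to a Balancing Problem

Pricing a budget constraint is standard in Lotto games [3]. For a scale $L>0$ and $u\in\mathbb R^n_{\ge0}$, put
$$x^L(u):=(Lv_1u_1,\dots,Lv_nu_n),\qquad \Pi_L(u):=w\big(x^L(u)\big)+h\sum_i v_iu_i .$$

**Lemma 1.** *Let $w:\mathbb R^n_{\ge0}\to[0,1]$ be Borel and let $\gamma\in\mathbb R$.*

1. *If $\inf_u\Pi_L(u)\le X_B/L+h/2+\gamma$ for every $L>0$, then $\operatorname{val}(w)\le U_0+r\gamma$.*
2. *If $\gamma<h/2$ and $\Pi_L\ge h$ everywhere for $L=X_B/(h/2-\gamma)$, then $\operatorname{val}(w)\ge U_0+r\gamma$.*

At scale $L$, describe the Breaker's strategy by its *profiles*
$$g_{s,i}(u):=\mathbb P_{y\sim F_{B|s}}[y_i\ge Lv_iu],\qquad u\ge0.$$
Its budget constraints become
$$\sum_i v_i\int_0^\infty g_{s,i}(u)\,du\le \frac{X_B}{L}\quad\text{for each }s.\tag{2}$$
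We call the left side the *cost* of signal $s$. We also have
$$\Pi_L(u)=\sum_s\sigma\big(s\mid x^L(u)\big)\sum_i v_i\big(g_{s,i}(u_i)+hu_i\big).\tag{3}$$

Conversely, take any nonincreasing, left-continuous functions $g_{s,i}:[0,\infty)\to[0,1]$ that satisfy (2). They agree on $u>0$ with the profiles of an admissible strategy. At $u=0$ the true profile equals $1$, which can only increase (3).

For upper bounds we restrict to $u\in[0,1]^n$ and center each term:
$$f_{s,i}(u_i):=v_i\Big(g_{s,i}(u_i)+hu_i-\int_0^1 g_{s,i}-\frac h2\Big),\qquad Z_s(u):=\sum_i f_{s,i}(u_i).$$
By (2) and (3),
$$\Pi_L(u)\le\frac{X_B}{L}+\frac h2+\sum_s\sigma\big(s\mid x^L(u)\big)Z_s(u).\tag{4}$$
The last sum is at most $\max_sZ_s(u)$, whatever the sensor. Lemma 1 therefore gives
$$\inf_{u\in[0,1]^n}\max_s Z_s(u)\le\gamma\ \text{ for all profiles}\quad\Longrightarrow\quad\Delta_k\le r\gamma.\tag{5}$$

Since $g_{s,i}$ is nonincreasing with values in $[0,1]$, each $f=f_{s,i}$ satisfies the following for $0\le u\le u'\le1$:
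$$\int_0^1 f=0,\qquad |f(u')-f(u)|\le v_i,\tag{6}$$
$$f(u')-f(u)\le hv_i(u'-u),\qquad f(0)-f(1)\le(1-h)v_i.\tag{7}$$
In particular, $|f|\le v_i$.

### B. Balancing Two Signals

**Lemma 2.** *If $k=2$, then $\inf_u\max\{Z_1(u),Z_2(u)\}\le v_1h(2-h)^2/8$.*

The proof first isolates a single contest, in the spirit of the Shapley–Folkman lemma [10]. The sharp constant then comes from (7): the functions $f_{s,i}$ can fall abruptly but can only rise slowly.

### C. Balancing Many Signals

Write $\bar N=\min\{N,k\}$ and $S(N,k):=\sqrt{\bar N\ln(ek/\bar N)}$, so that $D(N,k)=\min\{N,S(N,k)\}$. Both functions are nondecreasing in $N$, and
$$S(2N,k)\le\sqrt2\,S(N,k),\qquad D(2N,k)\le2D(N,k).\tag{8}$$

**Theorem 5** (Spencer [8], with [11]). *There is an absolute constant $K\ge1$ such that every $k\times N$ matrix $M$ with entries in $[-1,1]$ admits $\eta\in\{\pm1\}^N$ with $\|M\eta\|_\infty\le K\,S(N,k)$.*

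For $N\le k$ this is Spencer's theorem. For $N>k$, take a vertex of $\{z\in[-1,1]^N:Mz=0\}$, which has at most $k$ fractional coordinates. By [11], these can be rounded with error at most twice the largest discrepancy of a subset of their columns, which is $O(\sqrt k)$.

The Attacker has a continuum of choices in each contest. We pass from two choices to a continuum by repeated halving, a standard device in discrepancy theory (compare [11], [12]).

**Lemma 3.** *Let $I$ be a set of $N$ contests, each of value at most $v$. Then*
$$\inf_{u\in[0,1]^I}\max_s\sum_{i\in I}f_{s,i}(u_i)\le2Kv\,D(N,k).$$

### D. Sensors from Sign Vectors

**Lemma 4.** *Let $1\le d\le n$ and $0<\beta\le1$. Suppose $a_1,\dots,a_k\in\{\pm1\}^d$ satisfy*
$$\max_s\langle a_s,z\rangle\ge\beta\|z\|_1\quad\text{for all }z\in\mathbb R^d.\tag{9}$$
*Then a noiseless sensor with $k$ signals gains at least $rh\,v_d\,\beta d/16$. If the vectors are random and (9) holds with $\mathbb E\max_s\langle a_s,z\rangle$ on the left, then a secret sensor achieves the same gain.*

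The sensor applies a zigzag function to each of $d$ allocations and reports which $a_s$ correlates best with the result.

**Lemma 5.** *For all $N\ge1$ and $k\ge2$, condition (9) can be met with some $d\le N$ and $\beta\le1$ such that $\beta d\ge D(N,k)/10$.*

Condition (9) says that the convex hull of the $a_s$ contains the cube $[-\beta,\beta]^d$. Inclusions of this order are known for random sign vectors [13], and Hadamard matrices are the classical examples for the sharpness of Spencer's theorem. We include a short proof of Lemma 5 that covers all parameters. It uses an embedding of the type introduced by Kashin [14].

## VI. Conclusion

We have bounded the value of an arbitrary finite sensor in a multi-contest General Lotto game. For a Breaker with at least the Attacker's budget, the threshold sensor of [1], correctly placed, is the best use of one bit. For equal contests and fixed budgets, the best use of $b\le\log_2 n$ bits gains order $2^{b/2}/n$, and no sensor known to the Attacker does better.

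Three gaps remain. They are the exact one-bit value for a weaker Breaker, the factor $h$ between the bounds of Theorem 3, and the logarithmic factor for unequal contest values.

## Appendix

### A. Proof of Lemma 1

*Item 1.* The function $\varphi(X):=\inf_{F\in\mathbb F(X)}\mathbb E_F[w]$ is bounded, convex and nonincreasing on $[0,\infty)$. Let $-\lambda\le0$ be a subgradient at $X_A$. Since $w(x)\ge\varphi(|x|)$,
$$\operatorname{val}(w)+\lambda X_A\le w(x)+\lambda|x|\quad\text{for all }x.$$
Taking $x=0$ bounds the left side by $1$.

If $\lambda>0$, take $L=h/\lambda$. The right side at $x=x^L(u)$ is then $\Pi_L(u)$, so the left side is also at most $\lambda X_B/h+h/2+\gamma$. If $\lambda=0$, this second bound follows from $\inf w\le\inf\Pi_L$ by letting $L\to\infty$.

Average the two bounds with weights $1-r$ and $r$, and use $rX_B=hX_A$:
$$\operatorname{val}(w)+\lambda X_A\le1-r+\lambda X_A+\frac{rh}2+r\gamma .$$
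This is the claim.

*Item 2.* The hypothesis says that $w(x)\ge h-h|x|/L$ for all $x$. Hence
$$\operatorname{val}(w)\ge h-\frac{hX_A}{X_B}\Big(\frac h2-\gamma\Big)=h-\frac{rh}{2}+r\gamma.\qquad\blacksquare$$

### B. Proof of Lemma 2

Let $c:=\inf_u\max\{Z_1(u),Z_2(u)\}$. We may assume $c>0$.

*1) Isolating one contest.* Let $\Gamma_i\subset\mathbb R^2$ be the closure of $\{(f_{1,i}(u),f_{2,i}(u)):u\in[0,1]\}$. This set is compact. A *selection* is a choice of $p_i\in\Gamma_i$ for each $i$. The sum of any selection has a coordinate that is at least $c$.

For $\theta\in[0,1]$, let $\ell_\theta(z)=\theta z_1+(1-\theta)z_2$. Call a selection *$\theta$-minimal* if each $p_i$ minimizes $\ell_\theta$ on $\Gamma_i$. In that case $\ell_\theta(p_i)\le0$ for every $i$, because the $f_{s,i}$ have mean zero.

Let $\Theta_s$ be the set of $\theta$ for which the sum of some $\theta$-minimal selection has $s$-th coordinate at least $c$. By compactness, $\Theta_1$ and $\Theta_2$ are closed. They cover $[0,1]$, while $1\notin\Theta_1$ and $0\notin\Theta_2$. Since $[0,1]$ is connected, they share a point $\theta\in(0,1)$. Fix it and write $\ell=\ell_\theta$.

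Take a $\theta$-minimal selection of each kind, and change one into the other one contest at a time. Every intermediate selection is $\theta$-minimal, and at some step the kind changes. This gives a contest $i$, minimizers $P,Q$ of $\ell$ on $\Gamma_i$, and a sum $R$ of minimizers for the other contests, such that
$$(R+P)_2\ge c,\qquad (R+Q)_1\ge c,\qquad \ell(R)\le0 .$$

Define $\psi_s(u):=f_{s,i}(u)+R_s-c$ and $\psi=(\psi_1,\psi_2)$. Put $\rho:=c-\ell(R+P)=c-\ell(R+Q)>0$. Then
$$\max\{\psi_1,\psi_2\}\ge0,\qquad \ell(\psi)\ge-\rho,\qquad \int_0^1\ell(\psi)\le-c.\tag{10}$$

The point $R+P-(c,c)$ lies in the closure of the range of $\psi$. Its second coordinate is nonnegative and $\ell$ equals $-\rho$ there, so its first coordinate is at most $-\rho/\theta$. Arguing in the same way with $Q$, we obtain
$$\inf\psi_1\le-\frac\rho\theta,\qquad\inf\psi_2\le-\frac{\rho}{1-\theta},\qquad\sup\psi_1\ge0,\qquad\sup\psi_2\ge0.\tag{11}$$
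Statements (10) and (11) are unchanged if we swap the two signals and replace $\theta$ by $1-\theta$. By (10), we may therefore assume $\psi_2(1)\ge0$.

*2) Time spent rising.* Put $\alpha=hv_i$. We claim that, for $u$ uniform on $[0,1]$, the law of $\psi_s(u)$ is at least $1/\alpha$ times Lebesgue measure on
$$Y_s:=\big(\inf\psi_s,\ \psi_s(1)\big)\cup\big(\psi_s(0),\ \sup\psi_s\big).$$

Let $y_0<y_1$ both lie in one of these two intervals. There are $u_0<u_1$ with $\psi_s(u_0)\le y_0$ and $\psi_s(u_1)\ge y_1$. Set
$$t_1=\inf\{u\ge u_0:\psi_s(u)\ge y_1\},\qquad t_0=\sup\{u\in[u_0,t_1]:\psi_s(u)\le y_0\}.$$
On $(t_0,t_1)$ we have $y_0<\psi_s<y_1$.

There are points $u\le t_0$ arbitrarily close to $t_0$ with $\psi_s(u)\le y_0$. There are also points $u'\ge t_1$ arbitrarily close to $t_1$ with $\psi_s(u')\ge y_1$. So (7) gives $t_1-t_0\ge(y_1-y_0)/\alpha$. This proves the claim for intervals. It extends to open sets, and then to Borel sets by outer regularity.

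*3) The estimate.* By (10), the sets $\{\psi_1<0\}$ and $\{\psi_2<0\}$ are disjoint, and on each of them the other coordinate is nonnegative. Since $\rho+\ell(\psi)\ge0$ everywhere,
$$\rho-c\ \ge\int_0^1\big(\rho+\ell(\psi)\big)\ \ge\int_{\{\psi_1<0\}}(\rho+\theta\psi_1)_+ +\int_{\{\psi_2<0\}}\big(\rho+(1-\theta)\psi_2\big)_+ .$$

By (11) and $\psi_2(1)\ge0$, the set $Y_2$ contains $(-\rho/(1-\theta),0)$. The set $Y_1$ contains $(-\rho/\theta,0)$, except possibly for the levels $y$ with $\psi_1(1)\le y\le\psi_1(0)$. By (7), these levels form a set of length at most $J:=(1-h)v_i$. The function $\rho+\theta y$ is increasing in $y$, so the worst case is that the highest levels are the missing ones. Step 2 now gives
$$\rho-c\ \ge\ \frac{(\rho-\theta J)_+^2}{2\alpha\theta}+\frac{\rho^2}{2\alpha(1-\theta)} .$$

For $p\ge0$ and $\kappa>0$ we have $t_+^2/(2\kappa)\ge pt-\kappa p^2/2$. Apply this to the first term with $p=h/2$ and to the second with $p=1-h/2$. The terms in $\rho$ cancel, leaving
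$$c\le\theta\Big(\frac{hJ}{2}+\frac{\alpha h^2}{8}\Big)+(1-\theta)\,\frac{\alpha(2-h)^2}{8}.$$
The coefficients of $\theta$ and $1-\theta$ both equal $v_ih(2-h)^2/8$, and $v_i\le v_1$. $\blacksquare$

### C. Proof of Theorem 2

Inequality (1) follows from Lemma 2 and (5).

For the construction, put $t=1-h/2$. If $h<1$, put $\delta=v_1(1-h)/(1-v_1)$. If $h=1$, put $\delta=\varepsilon=0$. Let
$$\gamma=\frac{v_1ht^2}{2}-\varepsilon=v_1\frac{h(2-h)^2}{8}-\varepsilon<\frac h2,\qquad L=\frac{X_B}{h/2-\gamma}.$$
The sensor reports whether $u_1\le t$, that is, whether $x_1\le Lv_1t$.

*Case 1: $u_1>t$.* Use the profile $h(1-\max\{u,t\})_+$ in contest 1 and $h(1-u)_+$ in all other contests. The $i$-th term of the inner sum in (3) is at least $hv_i$, so $\Pi_L\ge h$. The cost is $h/2-v_1ht^2/2\le h/2-\gamma$.

*Case 2: $u_1\le t$.* Use $(1-hu)\mathbf 1\{u\le t\}$ in contest 1 and $(h-\delta-hu)_+$ in all other contests. Then
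$$\Pi_L\ge v_1+(1-v_1)(h-\delta)=h.$$
The cost is at most
$$v_1\Big(t-\frac{ht^2}{2}\Big)+(1-v_1)\frac{(h-\delta)^2}{2h}=\frac h2-\frac{v_1ht^2}{2}+\varepsilon=\frac h2-\gamma .$$

Thus (2) holds for both signals, and Lemma 1 gives a gain of at least $r\gamma$. When $h=1$, this matches (1), and the threshold is $Lv_1t=4v_1X_B/(4-v_1)$. $\blacksquare$

### D. Proof of Lemma 3

The bound $Nv$ follows from $|f_{s,i}|\le v$. It remains to prove the bound $2KvS(N,k)$.

Give each contest $i\in I$ the candidate set $\{j2^{-p}:1\le j\le2^p\}$. For each signal $s$, track the sum over $i\in I$ of the average of $f_{s,i}$ on the candidate set of contest $i$. The functions $f_{s,i}$ have bounded variation and mean zero, so the initial sums tend to $0$ as $p\to\infty$.

Suppose each contest has $2^l$ candidates, with $l\ge1$. Split each candidate set into pairs. For a pair $(u,u')$ in contest $i$, form the column $(f_{s,i}(u)-f_{s,i}(u'))_{s\le k}$. This gives a matrix $M$ with $2^{l-1}N$ columns. By (6), its entries lie in $[-v,v]$.

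Choose signs $\eta$ by Theorem 5. From each pair, keep $u$ if its sign is $+1$ and $u'$ otherwise. The vector of tracked sums changes by exactly $2^{-l}M\eta$.

Repeat until each contest has one candidate. By (8), each tracked sum changes in total by at most
$$Kv\sum_{l\ge1}2^{-l}S(2^{l-1}N,k)\le KvS(N,k)\sum_{l\ge1}2^{-(l+1)/2}\le2KvS(N,k).$$
Letting $p\to\infty$ completes the proof. $\blacksquare$

### E. Proof of Lemma 4

Let $T$ be the piecewise linear function through $(0,0)$, $(\frac14,\frac14)$, $(\frac34,-\frac14)$ and $(1,0)$, extended by zero for $u>1$. It is $1$-Lipschitz, with $\int T=0$ and $\int|T|=\frac18$.

Put $\gamma=hv_d\beta d/16$. Since $dv_d\le1$, we have $\gamma<h/2$. Let $L=X_B/(h/2-\gamma)$. For $i>d$, use the profile $h(1-u)_+$. For $i\le d$, use
$$g_{s,i}(u)=h(1-u)_++\frac{hv_d}{2v_i}\Big(a_{s,i}T(u)-\beta|T(u)|\Big).$$
The second term is $h$-Lipschitz and vanishes at $u=0$ and for $u\ge1$. Hence $g_{s,i}$ is continuous and nonincreasing from $h$ to $0$. Every signal has cost $h/2-\gamma$, so (2) holds.

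Given $u$, let $z=(T(u_1),\dots,T(u_d))$. The sensor reports the least $s$ that maximizes $\langle a_s,z\rangle$. By (3),
$$\Pi_L(u)\ge h+\frac{hv_d}{2}\Big(\max_s\langle a_s,z\rangle-\beta\|z\|_1\Big).$$
By (9), the right side is at least $h$, and Lemma 1 applies. For random vectors, average this inequality over the draw and apply Lemma 1 to the averaged payoff function $w$. $\blacksquare$

### F. Proof of Lemma 5

It suffices to use at most $k$ vectors, since vectors may be repeated.

*Case 1: $k<128N$.* Let $d$ be the largest power of two with $d\le\min\{N,k/2\}$, so that $d\ge\bar N/4$. Take the rows of a $d\times d$ Hadamard matrix $H$ and their negatives. Then
$$\|Hz\|_\infty\ge\frac{\|Hz\|_2}{\sqrt d}=\|z\|_2\ge\frac{\|z\|_1}{\sqrt d}.$$
So (9) holds with $\beta d=\sqrt d\ge\sqrt{\bar N}/2$. This is enough, since $D(N,k)\le\sqrt{\bar N(1+\ln128)}<\frac52\sqrt{\bar N}$.

*Case 2: $k\ge128N$.* Put
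$$t=\min\Big\{N,\Big\lfloor\log_2\frac{k}{64N}\Big\rfloor\Big\}\ge1,\qquad q=\Big\lfloor \frac Nt\Big\rfloor\ge\frac N{2t},\qquad d=tq,\qquad M=64q .$$
Let $\xi,\xi_1,\dots,\xi_M$ be independent and uniform in $\{\pm1\}^q$. Khintchine's inequality [15] states that
$$\mathbb E|\langle\xi,z\rangle|\ge\|z\|_2/\sqrt2 .\tag{12}$$

Let $\epsilon_1,\dots,\epsilon_M$ be further independent uniform signs. Symmetrization, followed by the contraction principle for the $1$-Lipschitz map $|\cdot|$ (see [16]), gives
$$\begin{aligned}\mathbb E\sup_{\|z\|_2\le1}\Big(\mathbb E|\langle\xi,z\rangle|-\frac1M\sum_j|\langle\xi_j,z\rangle|\Big)&\le\frac2M\,\mathbb E\sup_{\|z\|_2\le1}\sum_j\epsilon_j|\langle\xi_j,z\rangle|\\&\le\frac2M\,\mathbb E\Big\|\sum_j\epsilon_j\xi_j\Big\|_2\le2\sqrt{\frac qM}=\frac14 .\end{aligned}$$
Since $1/\sqrt2-1/4>2/5$, we can fix $\xi_1,\dots,\xi_M$ such that $\frac1M\sum_j|\langle\xi_j,z\rangle|\ge\frac25\|z\|_2$ for all $z\in\mathbb R^q$.

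Take all vectors $(\eta_1\xi_j,\dots,\eta_t\xi_j)\in\{\pm1\}^d$ with $j\le M$ and $\eta\in\{\pm1\}^t$. There are at most $64q\,2^t\le k$ of them. For $z=(z^1,\dots,z^t)$ with blocks $z^l\in\mathbb R^q$, their largest inner product with $z$ is
$$\max_j\sum_l|\langle\xi_j,z^l\rangle|\ge\frac25\sum_l\|z^l\|_2\ge\frac{2}{5\sqrt q}\|z\|_1 .$$
So (9) holds with $\beta d=\frac25t\sqrt q\ge\frac25\sqrt{tN/2}$.

Finally, $D(N,k)\le\sqrt{7tN}$. If $t=N$, this follows from $D(N,k)\le N$. Otherwise $k/N<2^{t+7}$, so $\ln(ek/N)\le1+(t+7)\ln2\le7t$. Hence $\beta d\ge\frac{2}{5\sqrt{14}}D(N,k)\ge D(N,k)/10$. $\blacksquare$

### G. Proof of Theorem 3

*Lower bounds.* For any $j\le n$, apply Lemma 5 with $N=j$ and then Lemma 4. Since $v_d\ge v_j$, we get $\Delta_k\ge rh\,v_jD(j,k)/160$. This gives both lower bounds.

*Upper bounds.* For item 1, apply Lemma 3 to all $n$ contests and use (5).

For item 2, let $j^*$ be the largest power of two with $j^*\le m$. Split the contests into the blocks $\{j,\dots,2j-1\}$, for powers of two $j<j^*$, and the final block $\{j^*,\dots,n\}$. The blocks involve different variables, so their bounds from Lemma 3 add.

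The block starting at $j<j^*$ contributes at most $2Kv_jD(j,k)$. By (8), $D(n,k)=D(m,k)\le2D(j^*,k)$, so the final block contributes at most $4Kv_{j^*}D(j^*,k)$. Now (5) gives the result with $C=4K$. $\blacksquare$

### H. Proof of Theorem 4

Let $u$ be uniform on $[0,1]^n$. For both upper bounds we use $\inf\Pi_L\le\mathbb E[\Pi_L(u)]$, together with (4) and Lemma 1.

*Item 1.* The event that a given signal $s$ occurs depends on at most $b$ coordinates of $u$. Conditional on this event, every other coordinate is still uniform and contributes mean zero to $Z_s$. Each queried coordinate contributes at most $1/n$. The last sum in (4) therefore has mean at most $b/n$.

*Item 2, upper bound.* Fix an outcome of the Breaker's lottery. By (6), $Z_s(u)$ is a sum of $n$ independent centered variables, each confined to an interval of length $1/n$. Hoeffding's lemma gives $\mathbb E e^{\mu Z_s}\le e^{\mu^2/(8n)}$ for $\mu>0$. By Jensen's inequality,
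$$\mathbb E\max_s Z_s\le\inf_{\mu>0}\Big(\frac{b\ln2}{\mu}+\frac{\mu}{8n}\Big)=\sqrt{\frac{b\ln 2}{2n}}\le\sqrt{\frac bn}.$$
Averaging over the lottery gives the upper bound.

*Item 2, lower bound.* Let $q=\lfloor n/b\rfloor\ge n/(2b)$ and $d=bq$. Draw $\xi$ uniformly from $\{\pm1\}^q$, and use the $2^b$ vectors $(\eta_1\xi,\dots,\eta_b\xi)$ with $\eta\in\{\pm1\}^b$. By (12), their expected largest inner product with $z=(z^1,\dots,z^b)$ is
$$\sum_l\mathbb E|\langle\xi,z^l\rangle|\ge\frac{\|z\|_1}{\sqrt{2q}} .$$
Thus $\beta d=b\sqrt{q/2}\ge\sqrt{bn}/2$, and Lemma 4 gives a gain of at least $\frac{rh}{32}\sqrt{b/n}$. $\blacksquare$
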